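\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,url}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{^{\intercal}}
\newcommand{\MM}{\mathrm{MM}_{\omega}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\title{On Multiplying a Matrix by its Transpose\\ with Two General Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that multiplies an $n\times m$ matrix by its transpose
using two general matrix products, whose factors have about $n/2$ rows, and a
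quadratic number of additions. It works over every commutative ring and is not
recursive. A square matrix thus needs only four products of about half its
order. For every matrix multiplication exponent $\omega>2$, this is a fraction
$4/2^{\omega}<1$ of the cost of a general product. Over the reals, the earlier
reductions known to us save nothing when $\omega\le 5/2$. The algorithm applies
to any product known to be symmetric, and so computes $ADA\T$, for a symmetric
$D$, without square roots.

We then show that $4/2^{\omega}$ is optimal in two classes of reductions to
square products: those that do not mix columns, over any field, and those that
use at most four products, over the reals. Lastly, for real two-product
reductions in which one product is an off-diagonal block of the result, we
determine the best possible error amplification up to a constant factor.
\end{abstract}

\section{Introduction}

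Since Strassen~\cite{Strassen}, the cost of an operation of dense linear algebra
is usually expressed as a multiple of the cost of matrix multiplication. We write
$\MM(n)=C_{\omega}n^{\omega}+o(n^{\omega})$, with $2<\omega\le3$, for the cost of
a given algorithm multiplying two $n\times n$ matrices. In characteristic zero,
every exponent above $9/4$ has recently been shown to be
feasible~\cite{OpenAI}.

For the product $AA\T$, called \textsc{syrk} in the \textsc{blas}, divide and
conquer gives the multiple $2/(2^{\omega}-4)$~\cite[\S6.3.1]{DGP}. Dumas, Pernet
and Sedoglavic~\cite{DPS20} lowered it to $2/(2^{\omega}-3)$ with five half-size
products, three of them recursive (see also~\cite{DPS23,Rosowski}). They need a
\emph{skew-orthogonal} matrix, that is, a matrix $J$ with $JJ\T=-I$, and there is
none over $\mathbb{Z}$, $\mathbb{Q}$ or $\RR$. For real matrices, computer searches on
$4\times4$ blocks have since produced the constants
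$26/(4^{\omega}-8)$~\cite{RXTX}, $22/(4^{\omega}-12)$~\cite{KGP} and
$18/(4^{\omega}-14)$~\cite{YJ}. Recursive calls become expensive as $\omega$
decreases. None of these real constants is below $1$ when $\omega\le5/2$, and
that of~\cite{DPS20} exceeds $1$ when $\omega<\log_25\approx2.32$.

We show that both the recursion and the skew-orthogonal matrix can be removed.

\begin{theorem}\label{thm:main}
Let $X,Y$ be $n\times m$ matrices over a ring, such that $XY\T$ is symmetric. Then
$XY\T$ can be computed with $O(nm+n^2)$ additions and subtractions and two general
products, of inner dimension $m$ and outer dimensions at most
$\lfloor n/2\rfloor+1$. In particular, over any commutative ring, an $n\times n$
matrix can be multiplied by its transpose in
$\frac{4}{2^{\omega}}\MM(n)+o(n^{\omega})$ operations.
\end{theorem}

Over the reals, this improves on all the above constants for $\omega\le2.72$.
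At $\omega=\log_27$ it gives $4/7\approx0.571$. For a plain real $AA\T$ at that
exponent, the ratio $18/35$ of Yang and Jang~\cite{YJ} remains better. Their
scheme, however, divides by $2$ and needs $X=Y$. The best ratios that we know of
without these requirements come from triangular products: $22/37\approx0.595$
in~\cite{KGP}, and about $0.588$ in work of Demin reported in~\cite{YJ}.

When $J$ exists and $2$ is invertible, the constant $4/2^{\omega}$ for $AA\T$ is
not new. For $A=(A_1\ A_2)$, it suffices to take the symmetric part of
$(A_1+A_2J)(A_1-A_2J)\T$. This is the idea of the 2M methods of~\cite{DPS20} and of
Caday~\cite{Caday}, who applies it to real data through modular arithmetic. It
acts on the columns of $A$, whereas our algorithm acts only on the rows.

We also prove matching lower bounds, in a model defined in
Section~\ref{sec:model}.

\begin{theorem}\label{thm:lower}
Consider a reduction, with linear pre- and post-processing, of the product of an
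$n\times n$ matrix by its transpose to square products of orders $h_1,\dots,h_N$.
Assume one of the following:
\begin{enumerate}
\item[(a)] the reduction does not mix columns, the field and $N$ being arbitrary;
\item[(b)] the field is contained in $\RR$ and $N\le4$, the linear maps being
arbitrary.
\end{enumerate}
Then $\sum_th_t^{\omega}\ge\frac{4}{2^{\omega}}n^{\omega}$ for all
$2\le\omega\le3$.
\end{theorem}

Over the reals the saving has a price in accuracy. Section~\ref{sec:cond} shows
that reductions of the same shape as ours amplify errors by at least
$\sqrt{n/2}$ in the worst case. For even $n$, a weighted variant achieves
$\sqrt{4n+2}$.

\section{Reductions encoded by linear maps}\label{sec:model}

Block formulas treat all the entries of a block in the same way. We allow
arbitrary linear maps instead. In this section $\K$ is a field.

\begin{definition}
A \emph{reduction} for $n\times m$ matrices consists of linear maps
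$A\mapsto L_t\in\K^{a_t\times b_t}$ and $A\mapsto R_t\in\K^{c_t\times b_t}$, for
$1\le t\le N$, and a linear map $\Gamma$, such that
\begin{equation}\label{eq:red}
AA\T=\Gamma\bigl(L_1R_1\T,\dots,L_NR_N\T\bigr)
\qquad\text{for all }A\in\K^{n\times m}.
\end{equation}
The $t$-th product is \emph{square of order} $h$ if $a_t=b_t=c_t=h$. The reduction
\emph{does not mix columns} if, for each $t$ and $\ell$, the $\ell$-th columns of
$L_t$ and $R_t$ depend only on one and the same column $j(t,\ell)$ of $A$.
\end{definition}

Scalar multiplications of linear forms count as products of order $1$. Once their
recursion is unrolled, all the block algorithms of the introduction are reductions.
The divide and conquer algorithm does not mix columns, while that of~\cite{DPS20}
does.

\begin{definition}
A family of pairs $(U_t,V_t)\in\K^{a_t\times n}\times\K^{c_t\times n}$ is a
\emph{cover} if the map $\Psi:C\mapsto(U_tCV_t\T)_t$ is injective on symmetric
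$n\times n$ matrices.
\end{definition}

A cover yields a reduction, since $U_t(AA\T)V_t\T=(U_tA)(V_tA)\T$. Conversely:

\begin{lemma}\label{lem:cover}
In a reduction that does not mix columns, write the $\ell$-th columns of $L_t$ and
$R_t$ as $U_{t\ell}v$ and $V_{t\ell}v$, where $v$ is column $j(t,\ell)$ of $A$. For
each $j$, the pairs $(U_{t\ell},V_{t\ell})$ with $j(t,\ell)=j$ form a cover.
\end{lemma}

\begin{proof}
Let $A$ have $v$ as its $j$-th column and zeros elsewhere. By~\eqref{eq:red}, a
fixed linear map sends $(U_{t\ell}vv\T V_{t\ell}\T)_{j(t,\ell)=j}$ to $vv\T$. The
matrices $vv\T$ span the symmetric matrices, so this map is a left inverse
of $\Psi$.
\end{proof}

\section{A two-product \textsc{syrk}}

We now build a cover with two pairs. Colour the entries $c_{ij}$ of a symmetric
product like a checkerboard. Multiplying the odd rows by the even rows gives, by
symmetry, every entry with $i+j$ odd. Do the same with the sums of consecutive
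rows. Each value obtained is the sum of a $2\times2$ window of the result. Two
entries of this window are already known, and the other two are neighbours on an
antidiagonal. The missing entries can therefore be found one after the other,
starting from the border. This is Algorithm~\ref{alg:main}.

The last step resembles the recovery of a matrix from its
displacement~\cite{KKM}, and the substitution methods that exploit symmetry to
estimate sparse Hessians~\cite{PT}.

\begin{algorithm}[htb]
\caption{Symmetric product from two general products}\label{alg:main}
\begin{algorithmic}[1]
\Require $n\times m$ matrices $X,Y$, with rows $x_i,y_i$, such that $C=XY\T$ is
symmetric.
\Ensure The entries $c_{ij}$ of $C$ for $i\ge j$.
\Statex \emph{By convention, $x_i$, $y_j$ and $c_{ij}$ are zero if an index is $0$
or $n+1$.}
\State $x'_i\gets x_{i-1}+x_i$ for odd $i$, and $y'_j\gets y_{j-1}+y_j$ for even
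$j$, in $\{1,\dots,n+1\}$
\State $p_{ij}\gets x_iy_j\T$ for odd $i$ and even $j$ in $\{1,\dots,n\}$
\Comment{first product $P$}
\State $q_{ij}\gets x'_i(y'_j)\T$ for odd $i$ and even $j$ in $\{1,\dots,n+1\}$
\Comment{second product $Q$}
\State Let $p_{ji}$ stand for $p_{ij}$, and $q_{ji}$ for $q_{ij}$\label{st:sym}
\State $c_{ij}\gets p_{ij}$ for $1\le j<i\le n$ with $i+j$ odd\label{st:odd}
\For{$j=1,\dots,n$}
 \For{$i=j,j+2,j+4,\dots$ with $i\le n$}
  \State $c_{ij}\gets q_{i+1,j}-c_{i+1,j}-c_{i,j-1}-c_{i+1,j-1}$\label{st:even}
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:correct}
Algorithm~\ref{alg:main} is correct over any ring. Outside its two products, it
performs $(n-1)m$ additions and at most $3\lfloor(n+1)^2/4\rfloor$ subtractions.
\end{proposition}

\begin{proof}
Step~\ref{st:odd} is correct because $C$ is symmetric. For odd $r$ and even $s$,
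\begin{equation}\label{eq:window}
q_{rs}=c_{r-1,s-1}+c_{r-1,s}+c_{r,s-1}+c_{rs}.
\end{equation}
The right-hand side is unchanged when $r$ and $s$ are exchanged. Hence, with
Step~\ref{st:sym}, Equation~\eqref{eq:window} holds for all $r,s$ in
$\{1,\dots,n+1\}$ with $r+s$ odd. Step~\ref{st:even} is the case $(r,s)=(i+1,j)$.
The entries that it reads are available: unless they are zero by convention,
$c_{i+1,j}$ and $c_{i,j-1}$ come from Step~\ref{st:odd}, and $c_{i+1,j-1}$ comes
from the previous pass of the outer loop.

The first step adds two rows once for each index in $\{2,\dots,n\}$. There are
$\lfloor(n+1)^2/4\rfloor$ pairs $i\ge j$ with $i+j$ even.
\end{proof}

\begin{example}
For $n=3$, the product $P$ gives $c_{21}$ and $c_{32}$. The product $Q$ multiplies
the rows $x_1$, $x_2+x_3$ by the rows $y_1+y_2$, $y_3$. Then
\[
c_{11}=q_{12}-c_{21},\quad c_{31}=q_{14},\quad
c_{22}=q_{32}-c_{32}-c_{21}-c_{31},\quad c_{33}=q_{34}-c_{32}.
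\]
\end{example}

\begin{remark}
Together $P$ and $Q$ have
$\lfloor n^2/4\rfloor+\lfloor(n+1)^2/4\rfloor=n(n+1)/2$ entries. Two calls to a
general rectangular routine thus compute the triangle without a single redundant
inner product. Moreover $q_{i+1,j}$ is read only once, so $c_{ij}$ may overwrite
it.
\end{remark}

\begin{remark}
Theorem~23 of~\cite{DPS23} excludes $2\times2$ block formulas that use four
products and the adjoint of one of them. Algorithm~\ref{alg:main} is not of this
kind, since it shifts rows inside the blocks.
\end{remark}

\subsection{Conjugate transpose}\label{ssec:herm}

Suppose that $c_{ji}=\phi(c_{ij})$ for all $i,j$, with $\phi$ an additive map. The
proof above is unchanged if Step~\ref{st:sym} reads $p_{ji}=\phi(p_{ij})$ and
$q_{ji}=\phi(q_{ij})$. This covers Hermitian and skew-symmetric results.

For $AA^{*}$ over $\CC$ and even $n$, the shift can be replaced by a
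multiplication by $\mathrm{i}=\sqrt{-1}$. Let $A_1,A_2$ be the upper and lower
halves of $A$, and set $P=A_1A_2^{*}$ and
$Q=(A_1+A_2)(A_1-\mathrm{i}A_2)^{*}$. Then
\begin{equation}\label{eq:herm}
Q-P^{*}-\mathrm{i}P=A_1A_1^{*}+\mathrm{i}A_2A_2^{*}.
\end{equation}
The Hermitian and skew-Hermitian parts of this matrix give the two diagonal blocks
of $AA^{*}$.

\subsection{Block diagonal scaling}

A factorization $LDL\T$ requires updates $C\gets C-ADA\T$, where $D$ is symmetric
and block diagonal, with blocks of order $1$ or $2$. In~\cite[\S5]{DPS20} they are
handled over finite fields, by first writing $D=\Delta\Delta\T$ with the help of
square roots and sums of squares. Here it suffices to run
Algorithm~\ref{alg:main} on $X=A$ and $Y=AD$. This costs $O(nm)$ further operations
and is valid over every commutative ring. The algorithm likewise computes the
product of two commuting symmetric matrices.

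\section{Analysis and optimality}

\subsection{Complexity bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $\{1,\dots,n+1\}$ has $h=\lfloor n/2\rfloor+1$ odd elements and at most
$h$ even ones. The first claim thus follows from Proposition~\ref{prop:correct}.
When $m=n$, cut the inner dimension into two parts of size at most $h$. After
padding with zeros, each of $P$ and $Q$ is the sum of two square products of
order $h$. The total cost is
$4\MM(h)+O(n^2)=\frac4{2^{\omega}}\MM(n)+o(n^{\omega})$.
\end{proof}

Table~\ref{tab:const} compares the leading constants.

\begin{table}[htb]\centering
\begin{tabular}{llccccc}
\toprule
Algorithm & Requires & Constant & $\omega=3$ & $\log_27$ & $5/2$ & $9/4$\\
\midrule
\cite{DPS20} & $JJ\T=-I$ & $2/(2^{\omega}-3)$ & 0.400 & 0.500 & 0.753 & 1.138\\
\midrule
\cite{DGP} & --- & $2/(2^{\omega}-4)$ & 0.500 & 0.667 & 1.207 & 2.643\\
\cite{KGP} & --- & $22/(4^{\omega}-12)$ & 0.423 & 0.595 & 1.100 & 2.070\\
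\cite{YJ} & $2$ invertible & $18/(4^{\omega}-14)$ & 0.360 & 0.514 & 1.000 & 2.086\\
Algorithm~\ref{alg:main} & --- & $4/2^{\omega}$ & 0.500 & 0.571 & 0.707 & 0.841\\
\bottomrule
\end{tabular}
\caption{Cost of $AA\T$ as a multiple of $\MM(n)$. The last four rows apply
over $\RR$.}\label{tab:const}
\end{table}

Since the saving holds for every $\omega>2$, it also holds against the best
possible algorithms. Over a field $\K$, let $M(n)$ and $S(n)$ be the least numbers
of operations in division-free straight-line programs for $AB$ and $AA\T$, with
$n\times n$ inputs. Recall that $M(n)=n^{\omega_{\K}+o(1)}$, where $\omega_{\K}$ is
the exponent of matrix multiplication over $\K$~\cite[Ch.~15]{BCS}.

\begin{corollary}
If $\omega_{\K}>2$, then
$\liminf_{n\to\infty}S(n)/M(n)\le2^{2-\omega_{\K}}<1$.
\end{corollary}

\begin{proof}
For $n=2^j$, computing the last row of $Q$ directly gives
$S(2^j)\le4M(2^{j-1})+O(4^j)$. The last term is $o(M(2^j))$. As $M(2^j)^{1/j}$
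tends to $2^{\omega_{\K}}$, we have
$\liminf_jM(2^{j-1})/M(2^j)\le2^{-\omega_{\K}}$.
\end{proof}

\subsection{Reductions that do not mix columns}

Fast multiplication favours large products, so one could hope to gain from a cover
with one large pair and many small ones. But a large pair computes many entries
twice, and this cancels the gain.

\begin{proposition}\label{prop:cover}
Over any field, every cover satisfies
$\sum_t(a_tc_t)^{p}\ge2(n/2)^{2p}$ for all $\frac12\le p\le1$.
\end{proposition}

\begin{proof}
Deleting dependent rows, we may assume that all $U_t$ and $V_t$ have full row
rank. Put $z_t=a_tc_t$. Since $\Psi$ is injective, $\sum_tz_t\ge n^2/2$. If all
$z_t\le n^2/4$, then $z_t^{p}\ge z_t(n^2/4)^{p-1}$, and summing gives the claim.

Otherwise we may assume that $g=\sqrt{a_1c_1}$ lies in $(n/2,n]$. Choose an
invertible matrix $G$ whose rows include a basis of the row space of $U_1$,
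indexed by a set $E$, and a basis of the row space of $V_1$, indexed by a set $F$.
The number $e=|E\cap F|$ satisfies
\[
n\ge e\ge a_1+c_1-n\ge2g-n>0.
\]
Knowing $U_1CV_1\T$ amounts to knowing the entries of the symmetric matrix $GCG\T$
with indices in $E\times F$. The first component of $\Psi$ therefore has rank
$g^2-e(e-1)/2$. The other components are jointly injective on its kernel, so
\[
\sum_{t\ge2}z_t\ \ge\ \frac{n(n+1)}2-g^2+\frac{e(e-1)}2
\ \ge\ \frac{n^2}2-g^2+\frac{(2g-n)^2}2\ =\ (n-g)^2 .
\]
As $z\mapsto z^{p}$ is subadditive and $z\mapsto z^{2p}$ is convex, we obtain
\[
\sum_tz_t^{p}\ge g^{2p}+(n-g)^{2p}\ge2(n/2)^{2p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Apply Proposition~\ref{prop:cover} to each of the $m$ covers of
Lemma~\ref{lem:cover}, and add up. The $t$-th product supplies $b_t$ pairs in
total, so
\begin{equation}\label{eq:rect}
\sum_tb_t(a_tc_t)^{p}\ge2m(n/2)^{2p}.
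\end{equation}
It remains to take $m=n$, $a_t=b_t=c_t=h_t$ and $p=(\omega-1)/2$.
\end{proof}

Algorithm~\ref{alg:main} does not mix columns. It meets the rectangular
bound~\eqref{eq:rect} within a factor $1+O(1/n)$, for all $m$ and all
$\frac12\le p\le1$.

\subsection{Real reductions with four products}

We now allow arbitrary linear maps. The argument is a simple use of positivity.
Finer arguments on signs of eigenvalues are applied to block formulas
in~\cite{YJ}.

\begin{proposition}\label{prop:real}
Over a subfield of $\RR$, every reduction satisfies
$\sum_tb_t\min(a_t,c_t)\ge nm$.
\end{proposition}

\begin{proof}
Otherwise, asking that the smaller factor of each product be zero imposes fewer
than $nm$ linear conditions on $A$. A nonzero solution has $AA\T=0$
by~\eqref{eq:red}. But the trace of $AA\T$ is the sum of the squares of the entries
of $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
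Proposition~\ref{prop:real} gives $\sum_th_t^2\ge n^2$. There are at most four
terms and $z\mapsto z^{\omega/2}$ is convex, so
$\sum_th_t^{\omega}\ge4(n^2/4)^{\omega/2}$.
\end{proof}

\begin{remark}
For odd $n$, it follows that the least $h$ for which four real products of
order $h$ suffice is exactly $(n+1)/2$. Proposition~\ref{prop:real} also shows that
three products of order $n/2+o(n)$ do not suffice, even with $o(n^2)$ additional
scalar multiplications.
\end{remark}

Thus a real reduction to square products with a constant below $4/2^{\omega}$ must
mix columns and use at least five products. The scheme of~\cite{YJ} does both, and
shows that Theorem~\ref{thm:lower} fails at $\omega=\log_27$ if neither hypothesis
is kept.

\section{Conditioning over the reals}\label{sec:cond}

In Algorithm~\ref{alg:main}, an error in $P$ or $Q$ travels along an antidiagonal.
Nothing similar happens in the Hermitian formula~\eqref{eq:herm}. We show that some
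growth cannot be avoided over the reals. Below, $\|\cdot\|$ is the Euclidean or
Frobenius norm and $\|\cdot\|_2$ is the spectral norm.

\begin{definition}
A \emph{split cover with excess} $k$ is a real cover $(U_1,V_1),(U_2,V_2)$ such
that:
\begin{itemize}
\item $U_1$ and $V_1$ select complementary sets of coordinates;
\item $U_2$ and $V_2$ have $n+k$ rows in total, and are scaled so that
$\|U_2\|_2,\|V_2\|_2\le1$.
\end{itemize}
Its \emph{amplification} $\kappa$ is the maximum of $\|C\|/\|\Psi(C)\|$ over nonzero
real symmetric matrices $C$.
\end{definition}

So $\kappa$ is the least norm of a linear map that recovers $C$ from the two
products. It measures the effect of errors in these products, and does not account
for rounding during the recovery. Up to scaling, Algorithm~\ref{alg:main} uses a
split cover with excess $1$.

\begin{theorem}\label{thm:cond}
Every split cover with excess $k\ge1$ has $\kappa^2\ge n/(2k)$. If $2k$
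divides $n$, there is one with $\kappa^2\le4n/k+2$, for which a recovery map
meeting this bound can be applied in $O(n^2)$ operations.
\end{theorem}

The proof rests on two lemmas, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:pencil}
Let $H_0,H_1\in\CC^{(n+k)\times n}$ satisfy $\|sH_0+tH_1\|_2\le1$ for all unit
vectors $(s,t)\in\CC^2$. Then there are unit vectors $(s,t)\in\CC^2$ and
$x\in\CC^n$ with $\|(sH_0+tH_1)x\|^2\le k/n$.
\end{lemma}

\begin{lemma}\label{lem:weights}
Let $S$ and $T$ be real block matrices, with $k\times k$ blocks indexed by
$0\le i,j<h$, such that $S_{ji}=S_{ij}\T$ and $T_{ji}=T_{ij}\T$ for $i\ne j$. With
$S_{ih}=T_{i,-1}=0$, define $W$ by
\begin{equation}\label{eq:W}
W_{ij}=\sqrt{1-j/h}\;S_{ij}+\sqrt{j/h}\;T_{i,j-1},
\qquad0\le i<h,\quad0\le j\le h.
\end{equation}
Then $\|S\|^2+\|T\|^2\le2h\|W\|^2$.
\end{lemma}

The weights in~\eqref{eq:W} are the classical ones for multiplying a binary form by
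either variable, in an orthonormal basis for the Bombieri norm.

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
\emph{Lower bound.} Write each $x\in\CC^n$ as $a+b$, with $a$ supported on the
coordinates selected by $U_1$ and $b$ on those selected by $V_1$. Consider the
pencil
\[
x\longmapsto(r,r')=\bigl(U_2(sa+tb),\ V_2(ta-sb)\bigr)\in\CC^{n+k}.
\]
Since $a$ and $b$ have disjoint supports, it has norm at most $1$ for every unit
$(s,t)$. By Lemma~\ref{lem:pencil}, choose unit vectors $(s,t)$ and $x$ with
$\|r\|^2+\|r'\|^2\le k/n$. The complex symmetric matrix
\[
C=aa\T+bb\T=(sa+tb)(\bar sa+\bar tb)\T+(\bar ta-\bar sb)(ta-sb)\T
\]
satisfies $U_1CV_1\T=0$ and $\|C\|^2=\|a\|^4+\|b\|^4\ge1/2$. The second expression
for $C$ and the Cauchy--Schwarz inequality give
\[
\|U_2CV_2\T\|\le\|r\|\,\|\bar sa+\bar tb\|+\|\bar ta-\bar sb\|\,\|r'\|
\le\sqrt{k/n}.
\]
As $\Psi$ is real, the inequality $\|C\|\le\kappa\|\Psi(C)\|$ extends to complex
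symmetric matrices by separating real and imaginary parts. Hence
$1/2\le\kappa^2k/n$.

\emph{Upper bound.} Let $h=n/(2k)$, and let $U_1,V_1$ select the two halves of the
coordinates. Let $Z_1,Z_2$ have $(h+1)\times h$ blocks of order $k$, all zero except
\[
(Z_1)_{jj}=\sqrt{1-j/h}\;I_k\quad(0\le j<h),\qquad
(Z_2)_{j,j-1}=\sqrt{j/h}\;I_k\quad(1\le j\le h).
\]
The matrices $U_2=\frac1{\sqrt2}(I\ \ I)$ and $V_2=(Z_1\ \ Z_2)$ have orthonormal
rows, $n+k$ in total. For
$C=\left(\begin{smallmatrix}S&P\\P\T&T\end{smallmatrix}\right)$ we have
$\Psi(C)=(P,Q)$, where
\begin{equation}\label{eq:Q}
\sqrt2\,Q=W+(P\T\ \ P)\,V_2\T
\end{equation}
and $W$ is given by~\eqref{eq:W}.

Now let $(P,Q)$ be any pair of matrices of these sizes. Compute $W$
from~\eqref{eq:Q} and solve~\eqref{eq:W} by substitution, as follows. For
$\ell=0,\dots,h-1$, the blocks $W_{i\ell}$ with $i\ge\ell$ give the blocks
$S_{i\ell}$. Then the blocks $W_{\ell j}$ with $j>\ell$ give the blocks
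$T_{\ell,j-1}$. Each off-diagonal block so found determines the opposite one by
transposition. Every equation is used exactly once, so the result
satisfies~\eqref{eq:W} and the hypothesis of Lemma~\ref{lem:weights}.

This defines a linear left inverse of $\Psi$ that costs $O(n^2)$ operations.
By~\eqref{eq:Q} we have $\|W\|\le\sqrt2(\|Q\|+\|P\|)$, and so
$\|W\|^2\le4(\|P\|^2+\|Q\|^2)$. The squared norm of the output is therefore
\[
\|S\|^2+\|T\|^2+2\|P\|^2\le(8h+2)\bigl(\|P\|^2+\|Q\|^2\bigr),
\]
and $8h+2=4n/k+2$.
\end{proof}

\begin{remark}
Fix $h$ and let $n$ grow through multiples of $2h$. The factors have at most
$(1+1/h)n/2$ rows. We thus obtain the constant $(1+1/h)^{\omega}\cdot4/2^{\omega}$,
with an amplification at most $\sqrt{8h+2}$ that does not depend on $n$.
\end{remark}

\appendix
\section{Appendix}\label{app}

\subsection{Proof of Lemma~\ref{lem:pencil}}

Choose a unit vector $(s,t)$ that minimizes
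$\det\bigl((sH_0+tH_1)^{*}(sH_0+tH_1)\bigr)$. After a unitary change of variables in
$\CC^2$, which preserves the hypothesis, this vector is $(1,0)$. Let $\sigma$ be the
least singular value of $H_0$. We show that $\sigma^2\le k/n$, and may assume that
$\sigma>0$.

Put $G=(H_0^{*}H_0)^{-1/2}$, so that $E=H_0G$ has orthonormal columns. Write
$H_1G=EB+F$, with $B=E^{*}H_1G$ and $F=(I-EE^{*})H_1G$. Then $F$ has rank at most
$k$ and $\|F\|_2\le1/\sigma$. Hence
\begin{equation}\label{eq:F}
\|F\|^2\le k/\sigma^2.
\end{equation}
Compare the minimum with the value at $(1,z)/\sqrt{1+|z|^2}$. Since $E^{*}F=0$, we
get, as $z\to0$,
\begin{align*}
(1+|z|^2)^n&\le\det\bigl((I+zB)^{*}(I+zB)+|z|^2F^{*}F\bigr)\\
&=|\det(I+zB)|^2\,\bigl(1+|z|^2\|F\|^2+O(|z|^3)\bigr).
\end{align*}
The polynomial $\det(I+zB)$ equals $1$ at the origin. By the minimum modulus
principle, every small circle centred at the origin contains a point where its
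modulus is at most $1$. Letting $z$ tend to $0$ along such points gives
$n\le\|F\|^2$. Together with~\eqref{eq:F}, this proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:weights}}

We treat each antidiagonal $i+j=d$ of $W$ separately, for $0\le d\le2h-1$. All sums
below run over this antidiagonal. Put $u_d=\sum\|S_{ij}\|^2$ and
$v_d=\sum\|T_{i,j-1}\|^2$. It suffices to prove that
\begin{equation}\label{eq:anti}
h\sum\|W_{ij}\|^2\ge(u_d+v_d)/2 .
\end{equation}
This is clear for $d=0$ and $d=2h-1$, as $W_{00}=S_{00}$ and
$W_{h-1,h}=T_{h-1,h-1}$.

Let $0<d<2h-1$ and $\lambda=(2h-1-d)/d>0$. Expand $\|W_{ij}\|^2$ and bound the
cross term by means of
\[
2\sqrt{j(h-j)}\,\|S_{ij}\|\,\|T_{i,j-1}\|
\le\lambda j\|S_{ij}\|^2+\frac{h-j}{\lambda}\|T_{i,j-1}\|^2 .
\]
This gives
\[
h\|W_{ij}\|^2\ge(h-j-\lambda j)\|S_{ij}\|^2
+\Bigl(j-\frac{h-j}{\lambda}\Bigr)\|T_{i,j-1}\|^2 .
\]
Opposite blocks of $S$ have equal norms, and so do those of $T$. Therefore
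\[
\sum j\|S_{ij}\|^2=\frac d2\,u_d,\qquad
\sum j\|T_{i,j-1}\|^2=\frac{d+1}2\,v_d .
\]
Summing over the antidiagonal, we obtain
\[
h\sum\|W_{ij}\|^2\ge\Bigl(h-\frac{(1+\lambda)d}2\Bigr)u_d
+\Bigl(\frac{d+1}2-\frac{2h-1-d}{2\lambda}\Bigr)v_d .
\]
Both coefficients equal $1/2$, which proves~\eqref{eq:anti}.\qed

\end{document}
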